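# A universal convex problem in stochastic control with delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which convex functions occur as value functions of convex stochastic control problems with delay. We construct a single scalar problem, with one discrete delay, a linear state equation, an unconstrained control and a time-dependent Lipschitz convex cost, which is universal in the following sense. A family of bounded Lipschitz convex functions on cubes of arbitrary dimension can be obtained, to any accuracy and with polynomial overhead, by restricting the value function to affine sets of initial paths if and only if it can be evaluated in polynomial space. It follows, without any complexity-theoretic hypothesis, that every linear or semidefinite programme which depends affinely on the initial path and approximates this value function within $\varepsilon$ has size at least $\exp(\varepsilon^{-c})$. The problem has near-optimal controls and states with polynomially bounded first moments. Using conjugate duality, we show that this is sharp. For affine dynamics and Lipschitz convex costs, universality is impossible if the control set is compact, or if the control is unconstrained and such bounds hold for moments of some order $p>1$.

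*Keywords:* Conjugate duality; extension complexity; polynomial space; stochastic delay differential equation; stochastic optimal control with delay; value function

*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 34K50; 49N15; 68Q17; 90C22

## 1. Introduction

When the dynamics or the cost of a stochastic control problem involve past states, the value function depends on a path and the Hamilton–Jacobi–Bellman equation is infinite-dimensional. Much work has gone into returning to finite dimensions. Exact reductions exist under special conditions on the coefficients (see [7] and [16]), and approximate ones are studied in [8].

Convexity suggests another route. The conjugate duality of Rockafellar [20] was extended to diffusions by Bismut [2], to deterministic delay problems by Tsoutsinos and Vinter [23], and to stochastic delay problems by Wang, Hodge and Le [24], who found the dual problem and deduced sufficient maximum principles. Convexity also yields regularity of the value function [5]. However, the primal and dual problems both remain infinite-dimensional. To solve either, one usually replaces it by a finite-dimensional convex programme, using scenario trees, cutting planes or moment relaxations. Is there always a small programme that does this accurately? More fundamentally, how much structure does the value function of a convex delay problem have, beyond being convex?

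We show that it need have none, apart from being computable in polynomial space. We construct one problem of the type considered in [24],

$$V(x_0)=\inf_u\mathbb E\int_0^3G(t,X(t),X(t-1),u(t))\,dt,\qquad dX=c_1(t)u\,dt+c_2(t)X\,dB,$$

in which $X$, $u$ and $B$ are scalar, $u$ is unconstrained, $c_1,c_2\in\{0,1\}$, and $G$ is convex and Lipschitz in its last three arguments. Take any family of bounded Lipschitz convex functions on cubes that can be evaluated in polynomial space. We prove that each member is, to any accuracy and with polynomial overhead, a multiple of the restriction of $V$ to an affine set of initial paths. Consequently, the smallest semidefinite programme, affine in $x_0$, that approximates $V$ within $\varepsilon$ on the $1$-Lipschitz paths bounded by $1$ has size between $\exp(\varepsilon^{-c})$ and $\exp(C/\varepsilon)$. The upper bound comes from simply covering the set of paths by a net.

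The problem is designed for this purpose. Its coefficients switch infinitely often, and its cost takes both signs and is not coercive. We do not claim the lower bound for constant coefficients or for bounded controls. Indeed, our second result shows that large controls on rare events are necessary for universality. Our problem has $\varepsilon$-optimal controls and states whose first moments are polynomial in $1/\varepsilon$. We use conjugate duality to prove that no problem with affine dynamics and Lipschitz convex costs is universal if its control set is compact, or if its control is unconstrained and such bounds hold for some moment $p>1$.

The closest earlier results concern stochastic programming. Shapiro and Nemirovski [22] argued that multistage problems are intractable. Dyer and Stougie [6] proved PSPACE-hardness when the distributions depend on the decisions, and $\#$P-hardness of two-stage problems is treated in [4], [6] and [13]. Lower bounds for representations by supporting hyperplanes and for cutting-plane methods appear in [12] and [26]. These results rule out efficient algorithms under an unproved hypothesis, or apply to one kind of approximation. In our setting, hardness is the special case of constant functions. We represent a whole function, with its argument entering linearly, and this makes available the unconditional theory of extended formulations [9], [10], [17], [25]. We know of no earlier result of this kind for control problems with delay.

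Several ingredients are borrowed. We use games against nature [18], Shamir's theorem [21], and the standard linearization of a strategy by the weights it gives to histories (compare [15]). We also use the lower bounds of Lee, Raghavendra and Steurer [17] and of Razborov [19], the latter in the manner of [3].

Section 2 contains the definitions. In Section 3 we represent convex functions by a problem in discrete time. In Section 4 we realize that problem with one scalar state and one delay, and prove universality and the lower bound. In Section 5 we prove the converse result.

## 2. Convex problems with delay and universal value functions

Let $B$ be a standard Brownian motion with augmented filtration $\{\mathcal F(t)\}$. Fix $0<\delta<T$ and a nonempty closed convex subset $\mathbb U$ of a Euclidean space. A control $u$ is admissible if it is progressively measurable, $\mathbb U$-valued and $\mathbb E\int_0^T|u|^2dt<\infty$. Write $X_\delta(t)=X(t-\delta)$. For $x_0\in C([-\delta,0];\mathbb R^n)$, let

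$$dX=b(t,X,X_\delta,u)\,dt+\sigma(t,X,X_\delta,u)\,dB,\qquad X=x_0\ \text{ on }[-\delta,0],$$

and

$$J(x_0,u)=\mathbb E\Big[\int_0^TG(t,X,X_\delta,u)\,dt+g(X(T))\Big],\qquad V(x_0)=\inf_uJ(x_0,u).\tag{2.1}$$

**Assumption 2.1.** *The functions $b$ and $\sigma$ are affine in $(x,y,u)$, with bounded measurable deterministic coefficients. The function $G$ is measurable, and is convex and Lipschitz in $(x,y,u)$ on the whole space, uniformly in $t$, with $G(\cdot,0,0,0)$ bounded. The function $g$ is convex and Lipschitz.*

Let $\|x_0\|$ be the supremum norm, and let $\mathcal B$ be the set of $1$-Lipschitz paths with $\|x_0\|\le1$. We write $\mathrm{poly}(\cdot)$ for a polynomial bound, which may change from line to line.

**Definition 2.1.** For $p\ge1$, problem (2.1) is *$p$-tame* if, for all $x_0\in\mathcal B$ and $\varepsilon\in(0,1]$, there is an admissible $u$ with $J(x_0,u)\le V(x_0)+\varepsilon$ and

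$$\mathbb E\Big[\int_0^T(|X|^p+|u|^p)\,dt+|X(T)|^p\Big]\le\mathrm{poly}(1/\varepsilon),$$

the polynomial being independent of $x_0$.

Under Assumption 2.1, every problem with compact $\mathbb U$ is $2$-tame.

**Definition 2.2.** A *convex family* assigns to each nonempty binary string $\alpha$, of length $|\alpha|$, a convex function $f_\alpha:[0,1]^{|\alpha|}\to[0,1]$ which is $|\alpha|$-Lipschitz for the maximum norm. It is a *PSPACE family* if $f_\alpha(x)$ can be computed within $1/q$ in space polynomial in $|\alpha|$, in the integer $q$, and in the length of the rational vector $x$.

By padding and rescaling, this covers all polynomial bounds on the dimension, the range and the Lipschitz constant.

**Definition 2.3.** The function $V$ *represents* a convex family if, from $\alpha$ and $q$, one can compute in time $\mathrm{poly}(|\alpha|+q)$

- rational numbers $A_0$ and $A$, with $0<A\le\mathrm{poly}(|\alpha|+q)$, and
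- a rational affine map $\iota:[0,1]^{|\alpha|}\to\mathcal B$, whose values are piecewise linear paths listed at the nodes of a uniform grid,

such that

$$|A\,V(\iota x)-A_0-f_\alpha(x)|\le 1/q\qquad\text{for all }x\in[0,1]^{|\alpha|}.$$

We call $V$ *universal* if it represents every PSPACE family.

**Example 2.1.** After normalization, the following are PSPACE families: the largest eigenvalue of a symmetric matrix, the distance to the travelling salesman polytope, and the logarithm of the Ising partition function as a function of the couplings. So is the constant $f_\alpha$ equal to the truth value of the quantified Boolean formula $\alpha$.

## 3. A convex problem in discrete time

### 3.1. Convex envelopes of games

Fix $N\ge1$. Take Boolean variables $z_1,\dots,z_N$ and $2N$ further variables, called moves. Let $\mathcal C$ be a list containing $N$ copies of every disjunction of three, not necessarily distinct, literals in these $3N$ variables. Give each entry $C\in\mathcal C$ a Boolean switch $\pi_C$. Arrange all the variables in a string

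$$\xi=(\xi_1,\dots,\xi_d)=(z,\pi,\text{moves}),\qquad k=N+|\mathcal C|,\quad d=k+2N.$$

We identify the literal '$\xi_i=e$' with the pair $(i,e)$. Let $\hat C$ consist of the three literals of $C$ and the literal '$\pi_C=0$'. Then

$$\Gamma(\xi)=\sum_{C\in\mathcal C}\Big(1-\sum_{(i,e)\in\hat C}\mathbf 1_{\{\xi_i=e\}}\Big)^+$$

counts the clauses which are switched on and violated. Call the indices $k+2,k+4,\dots,d$ *random* and all others *free*. With $\operatorname{av}$ denoting the average over $\{0,1\}$, put

$$\phi_N(z,\pi)=\min_{\xi_{k+1}}\operatorname*{av}_{\xi_{k+2}}\cdots\min_{\xi_{d-1}}\operatorname*{av}_{\xi_d}\Gamma(\xi).$$

For convex $1$-Lipschitz functions $\psi_1,\dots,\psi_k:\mathbb R\to[0,\infty)$, define

$$F_N(\psi)=\min_\nu\Big\{\int\phi_N\,d\nu+\sum_{i=1}^k\psi_i\Big(\int\xi_i\,d\nu\Big)\Big\},\tag{3.1}$$

where $\nu$ ranges over the probability measures on $\{0,1\}^k$.

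We use Shamir's theorem [21] in the following form. Every language in PSPACE has an interactive proof with a polynomial-time verifier who only sends fair coin tosses. Members can be made to be accepted with probability $1$, and nonmembers are accepted with probability at most $1/2$, whatever the prover does.

**Proposition 3.1.** *Let $(f_\alpha)$ be a PSPACE family. From $\alpha$ and $q$ one can compute, in time $\mathrm{poly}(|\alpha|+q)$, an integer $N\le\mathrm{poly}(|\alpha|+q)$ and a rational affine map $v:[0,1]^{|\alpha|}\to[0,1]^k$ such that*

$$|F_N(\psi)-qf_\alpha(x)|\le2\qquad\text{when }\psi_i=|\cdot-v_i(x)|.$$

*Proof.* Divide the first $q|\alpha|^2$ coordinates of $z$ into $|\alpha|$ blocks of length $q|\alpha|$. Let $\hat f(z)$ be $qf_\alpha$ evaluated at the vector of block averages. Then $\hat f$ is convex and $1$-Lipschitz for $|\cdot|_1$. For Boolean $z$ we can compute in polynomial space an integer $\varphi(z)\in\{0,\dots,q\}$ with $|\varphi(z)-\hat f(z)|\le1$.

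Apply Shamir's theorem to the assertion $\varphi(z)\le|\vartheta|_1$, where $\vartheta\in\{0,1\}^q$. Repeat the protocol until its error is at most $1/q$. Let the minimizer first play $\vartheta$, then the prover's messages, with the random moves as the verifier's coins, and finally the values of all gates in the verifier's circuit. Unused variables are ignored.

Switch on $q$ copies of each of the usual clauses stating that the gates are correct and that the output is 'accept'. Also switch on one copy of each clause '$\vartheta_i=0$'. This is possible with polynomial $N$, and it defines a vector of switches $\pi^0$.

Honest play costs $\varphi(z)$. If $|\vartheta|_1\ge\varphi(z)$ the cost is at least $\varphi(z)$, and otherwise its expectation is at least $q(1-1/q)\ge\varphi(z)-1$. Hence

$$\hat f(z)-2\le\phi_N(z,\pi^0)\le\hat f(z)+1.$$

Let $v(x)=(z(x),\pi^0)$, where $z(x)$ equals $x_i$ throughout block $i$ and vanishes outside the blocks. Let $\nu$ have mean $(\bar z,\bar\pi)$. Changing one switch changes $\phi_N$ by at most $1$. Since $\pi^0$ is a vertex, $\int|\pi-\pi^0|_1d\nu=|\bar\pi-\pi^0|_1$. Jensen's inequality therefore gives

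$$\int\phi_N\,d\nu\ge\hat f(\bar z)-2-|\bar\pi-\pi^0|_1\ge qf_\alpha(x)-2-|(\bar z,\bar\pi)-v(x)|_1,$$

which is the lower bound.

For the upper bound take $\pi=\pi^0$. In block $i$, round $q|\alpha|x_i$ randomly and without bias to a neighbouring integer, and place that many ones uniformly in the block. The resulting $\nu$ has mean $v(x)$, and $\hat f\le qf_\alpha(x)+1$ on its support. □

### 3.2. Strategies as martingales

Fix $h\in(0,1]$ and $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_d$. Let $Z_s$ be $\mathcal G_s$-measurable and independent of $\mathcal G_{s-1}$, with $\log Z_s$ normal of mean $-h/2$ and variance $h$. Then $Z_s$ has mean $1$, median $\mu=e^{-h/2}$ and density at most $2h^{-1/2}$. From now on

$$\xi_s=\mathbf 1_{\{Z_s>\mu\}},$$

so that every variable of the game is a fair coin. The minimizer will act by reweighting the outcomes.

Let $a$ range over the literals $(i,e)$ and one further symbol $*$. Consider integrable variables $M^a_s$, for $0\le s\le d$, and $m^a_s(0),m^a_s(1)$, for $1\le s\le d$. We require $M^a_s$ and $m^a_{s+1}(e)$ to be $\mathcal G_s$-measurable. Let $\mathcal D$ be the sum, over all indices, of the following *defects*:

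1. $|M^a_{s-1}-\frac12(m^a_s(0)+m^a_s(1))|$;
2. $|M^a_s-m^a_s(\xi_s)|$;
3. $|m^*_s(0)-m^*_s(1)|$, for random $s$;
4. $|m_i^{i,e}(1-e)|$;
5. $|M^*_d-M_d^{i,0}-M_d^{i,1}|$;
6. $|M^*_0-1|$.

Put

$$\mathcal O=\sum_{C\in\mathcal C}\Big(M^*_d-\sum_{a\in\hat C}M^a_d\Big)^++\sum_{i=1}^k\psi_i(M_0^{i,1}).$$

**Lemma 3.1.** *If all the variables are nonnegative, then $\mathbb E[\mathcal O+8k\mathcal D]\ge F_N(\psi)$. Equality holds for a nonnegative choice in which $\mathcal D=0$, the variables $M^a_s$ and $m^a_{s+1}(e)$ are functions of $\xi_1,\dots,\xi_s$, $\mathbb EM^*_s=1$, and $m^a_s(e)\le2M^*_{s-1}$.*

*Proof.* Let $\mathbb Q$ be the law on $\{0,1\}^d$ given by an optimal $\nu$ in (3.1) followed by optimal play. Put $\Lambda=2^d\mathbb Q(\{\xi\})$ and

$$M^*_s=\mathbb E[\Lambda\mid\xi_1,\dots,\xi_s],\qquad M^{i,e}_s=\mathbb E[\Lambda\mathbf 1_{\{\xi_i=e\}}\mid\xi_1,\dots,\xi_s].$$

Let $m^a_s(e)$ be the value that $M^a_s$ takes when $\xi_s=e$. This choice has all the stated properties.

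For the lower bound, apply the subdifferential sum rule to $\sum\psi_i$ and the convex envelope of $\phi_N$, at an optimal mean in (3.1). We obtain $\lambda\in[-1,1]^k$ and $\beta\in\mathbb R$ such that

$$\sum_i\psi_i(v_i)\ge\beta+\langle\lambda,v\rangle\quad(v\in\mathbb R^k),\qquad \beta+\min_{\{0,1\}^k}\big(\phi_N+\langle\lambda,\cdot\rangle\big)\ge F_N(\psi).\tag{3.2}$$

Set $U_d=\Gamma(\xi)+\sum_{i\le k}\lambda_i\xi_i$. Define $U_{s-1}$ from $U_s$ by minimizing over $\xi_s$ if $s$ is free, and by averaging if $s$ is random. Then $|U_s|\le2k$ and $\beta+U_0\ge F_N(\psi)$. We have

$$\mathbb E[m^*_s(\xi_s)U_s\mid\mathcal G_{s-1}]=\tfrac12\sum_em^*_s(e)\,U_s|_{\xi_s=e}.$$

For free $s$ this is at least $\frac12(m^*_s(0)+m^*_s(1))U_{s-1}$, by nonnegativity. For random $s$ it differs from that quantity by at most $k$ times defect 3. Using defects 1, 2 and 6 and summing over $s$, we obtain

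$$\mathbb E[M^*_dU_d]\ge U_0-2k\,\mathbb E\mathcal D.\tag{3.3}$$

Next, $\mathbb E\big|\mathbb E[M^a_d\mid\mathcal G_s]-M^a_s\big|$ is at most the expected sum of defects 1 and 2 with index $a$ and times after $s$. Taking $s=i$, we see that $\mathbb E[M_d^{i,e}\mathbf 1_{\{\xi_i\ne e\}}]$ is at most the expected sum of defects 1, 2 and 4 with index $(i,e)$. Using this for both values of $e$, together with defect 5, gives

$$\mathbb E\big|M^{i,e}_d-M^*_d\mathbf 1_{\{\xi_i=e\}}\big|\le\mathbb E\mathcal D,\qquad \big|\mathbb EM^{i,1}_0-\mathbb E[M^*_d\xi_i]\big|\le2\,\mathbb E\mathcal D.$$

There are at most $k$ clauses $\hat C$, each with four literals. So (3.2) implies

$$\mathbb E\mathcal O\ge\beta+\mathbb E[M^*_dU_d]-6k\,\mathbb E\mathcal D,$$

and (3.3) completes the proof. □

### 3.3. Removal of the random coefficients

Only defect 2 involves the coins explicitly. We remove this dependence by letting the controller stake an amount $\rho_s$, which the noise turns into $\rho'_s=\rho_sZ_s$. We also introduce auxiliary variables $\tau^a_s(e)$, for $1\le s\le d$.

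For $0\le s\le d$, let *block $s$* consist of those of the variables $M^a_s$, $\tau^a_s(e)$, $m^a_{s+1}(e)$ and $\rho_{s+1}$ which are defined, with $\rho_{s+1}$ last. List the blocks in order, inserting $\rho'_s$ directly after $\rho_s$. This gives a vector $\zeta=(\zeta_1,\dots,\zeta_D)$, where $D\le\mathrm{poly}(N)$ does not depend on $h$. Call $\zeta$ *admissible* if it is integrable, block $s$ is $\mathcal G_s$-measurable, and $\rho'_s=\rho_sZ_s$ for every $s$.

**Proposition 3.2.** *There is a function*

$$\Theta(\zeta)=\ell_0(\zeta)+\sum_{j=1}^Q|\ell_j(\zeta)|,$$

*independent of $\psi$, where $Q\le\mathrm{poly}(N)$ and the $\ell_j$ are deterministic linear forms with coefficients bounded by $\mathrm{poly}(N)$, such that*

$$\mathcal J(\zeta)=\mathbb E\Big[\Theta(\zeta)+8k|M^*_0-1|+\sum_{i=1}^k\psi_i(M_0^{i,1})\Big]$$

*has the following properties.*

(i) *$\mathcal J(\zeta)\ge F_N(\psi)$ for every admissible $\zeta$.*

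(ii) *For each $R\ge1$ there is a nonnegative, square-integrable, admissible $\zeta$, whose block $s$ is a function of $Z_1,\dots,Z_s$, with*

$$\mathcal J(\zeta)\le F_N(\psi)+\frac{\mathrm{poly}(N)}{R\sqrt h},\qquad\mathbb E|\zeta|_1\le R\,\mathrm{poly}(N).$$

*Proof.* For $e\in\{0,1\}$, put

$$Y_s(e)=(2e-1)(\rho'_s-\mu\rho_s),\qquad\kappa_e=\mathbb E\big[((2e-1)(Z_s-\mu))^+\big].$$

Abbreviate $\Delta=M^a_s-m^a_s(e)$ and $\tau=\tau^a_s(e)$. In $\mathcal O+8k\mathcal D$, replace each defect 2 by the sum over $e$ of

$$(Y_s(e)+\tau)^+-\kappa_e\rho_s+(\Delta-\tau)^++(-\Delta-\tau)^+.\tag{3.4}$$

Then add $K_0\sum_l\zeta_l^-$, where $K_0\le\mathrm{poly}(N)$ is a Lipschitz constant for $|\cdot|_1$, valid for all $\psi$, of the function obtained so far. Since $x^+=(x+|x|)/2$, the result has the required form.

Replacing $\zeta$ by its coordinatewise positive part preserves admissibility and does not increase $\mathcal J$. So in (i) we may assume that $\zeta\ge0$. Expression (3.4) is at least

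$$Y_s(e)\mathbf 1_{\{\xi_s=e\}}-\kappa_e\rho_s+|\Delta|\mathbf 1_{\{\xi_s=e\}}.$$

The first two terms cancel in expectation, since $Z_s$ is independent of $\rho_s$. The third, summed over $e$, is defect 2. Hence (i) follows from Lemma 3.1.

For (ii), use the optimal choice in Lemma 3.1, with $\rho_s=RM^*_{s-1}$ and $\tau=|\Delta|\le2M^*_{s-1}$. On $\{\xi_s=e\}$ we have $\tau=0$ and $Y_s(e)\ge0$. On the complement,

$$(Y_s(e)+\tau)^+\le2M^*_{s-1}\mathbf 1_{\{|Z_s-\mu|\le2/R\}}.$$

Thus (3.4) has expectation at most $16/(R\sqrt h)$. The moment bounds are immediate. □

## 4. A universal scalar problem with discrete delay

Take $\delta=1$, $T=3$, $\mathbb U=\mathbb R$, $g=0$ and the scalar equation

$$dX(t)=c_1(t)u(t)\,dt+c_2(t)X(t)\,dB(t).\tag{4.1}$$

We use three modes: *move*, where $(c_1,c_2)=(1,0)$; *hold*, where $(c_1,c_2)=(0,0)$; and *noise*, where $(c_1,c_2)=(0,1)$.

The state will write $\zeta$ on its path during $[0,1)$, copy it during $[1,2)$, and be charged $\Theta(\zeta)$ during $[2,3)$. The difficulty is in the last step, because a scalar state can accumulate only one linear form while it reads the delayed path. We let fresh noise select the form, in a way that keeps the cost jointly convex.

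### 4.1. Construction of the problem

For each $N\ge1$, let *window $N$* be $[1-1/N,\,1-1/(N+1))$. Divide it into $2D+9$ cells of length

$$h=\frac1{N(N+1)(2D+9)}.$$

Label the cells $1,\dots,5$; then $l',l''$ for $l=0,\dots,D$; then 'end' and 'reset'. The window and its translates by $1$ and $2$ are the first, second and third *passes*.

Take $\Theta$ from Proposition 3.2 for this $h$. Let $1\le K\le\mathrm{poly}(N)$ bound both the coefficients $\ell_{jl}$ of its forms and its Lipschitz constant for $|\cdot|_1$. Put $\ell_{jl}=0$ if $l=0$ or $Q<j\le2Q$. In the rest of this subsection, sums over $i$ run from $1$ to $4Q$ and sums over $j$ run from $1$ to $2Q$, unless indicated otherwise.

Let $Z$ have the law of $Z_1$, and define $z_i$ by $\mathbb P(Z>z_i)=p_i=1-i/(4Q+1)$. Set

$$\eta=\frac h{8Q+2},\qquad\theta_i=z_i-\lceil i/2\rceil\eta,\qquad b_{jl}=j\eta+\frac{\eta\,\ell_{jl}}{2K},\qquad\kappa=\sum_i\mathbb E[Z\mathbf 1_{\{Z>z_i\}}].$$

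The density bound gives $z_{i+1}-z_i\ge\eta$, so $\theta_i$ is nondecreasing in $i$. Also, $b_{jl}$ is nondecreasing in $j$. Markov's inequality gives $z_i\le4Q+1$, so all these constants are polynomially bounded.

To *charge* a function of $(x,y,v)$ on a cell means to add to the running cost on that cell $h^{-1}$ times the function, evaluated at $x=X(t)$, $y=X(t-1)$ and $v=-hu(t)$. On a move cell, the average of $v$ is the decrease of $X$. The modes and charges are as follows.

| Cell | First pass | Second pass | Third pass |
|---|---|---|---|
| 1 | hold | move | move |
| 2 | hold | hold | hold; $-\kappa x$ |
| 3 | hold | hold | noise |
| 4 | hold | hold | move; $\sum_i(v-\theta_iy)^+$ |
| 5 | hold | hold | hold; $\sum_j(x-j\eta y)^+$ |
| $l'$ | noise if $\zeta_l$ is some $\rho'_s$, otherwise move | move | hold |
| $l''$ | hold | hold; $K\lvert x-y\rvert$ if $l\ge1$ | move; $\sum_j(v-b_{jl}y)^+$ |
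| end | hold | hold | hold; $2Qx^+$ |
| reset | move | move | move |

For any control, let $\zeta_l$, for $l\ge1$, be the value of $X$ on cell $l''$ of the first pass. In that pass we also charge $8k|x-1|$ on the cell holding $M^*_0$, and $|x-y/h|$ on the cell $S_{N,i}$ holding $M^{i,1}_0$, for $1\le i\le k$. The latter charge contributes $\psi^{x_0}_{N,i}(M_0^{i,1})$, where

$$\psi^{x_0}_{N,i}(x)=\frac1h\int_{S_{N,i}}\Big|x-\frac{x_0(t-1)}h\Big|\,dt.$$

In the second pass, let $r$ be the value of $X$ on cells 2–5, and let $w_l$ be its value on cell $l''$. Write $w=(w_1,\dots,w_D)$ and

$$\lambda_j=\sum_{l=0}^Db_{jl}w_l,\qquad\ell^*=\sum_ip_i\theta_ir+\sum_j\frac{p_{2j-1}+p_{2j}}2(\lambda_j+j\eta r).$$

Any linear form in $(r,w_0,w)$ can be added to the cost of the third pass, by charging multiples of $y$ on cells 5 and $l''$. We complete the third pass in three steps. Add $\ell^*$, multiply all its charges by $2K(8Q+2)/\eta$, and finally add $\ell_0(w)$. Denote its resulting total cost by $\mathcal T$.

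**Lemma 4.1.** *Let $t_1,\dots,t_m\in\mathbb R^L$ and $z\in\mathbb R$. If $v^1+\dots+v^L=z$, then*

$$\sum_{l=1}^L\sum_{i=1}^m(v^l-t^l_i)^+\ge\sum_{i=1}^m\Big(z-\sum_{l=1}^Lt^l_i\Big)^+.$$

*If $t_1\le\dots\le t_m$ coordinatewise, equality holds for a measurable choice of $v$ with $|v^l|\le|z|+\max_i|t_i|_1$.*

*Proof.* The inequality is subadditivity of the positive part. For equality, join $t_1,\dots,t_m$ by segments, and extend this increasing curve at both ends parallel to the first axis. Let $v$ be its point with coordinate sum $z$. For each $i$, either $v\le t_i$ or $v\ge t_i$ coordinatewise, which gives equality term by term. □

**Proposition 4.1.** *For every admissible control, $\mathbb E\mathcal T\ge\mathbb E\Theta(w)$. Suppose that $w\ge0$, $r=R|w|_1$ with $R\ge1$, and $w_0=r-|w|_1$. Then the third pass can be controlled, starting and finishing at $0$, so that*

$$\mathbb E\mathcal T\le\mathbb E\Theta(w)+\mathrm{poly}(N)\,\mathbb E|w|_1/R$$

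*and $|u|\le\mathrm{poly}(N)\,r(1+Z)$, where $Z$ is the factor by which cell 3 multiplies the state.*

*Proof.* Let $\varrho$ and $x$ be the states on cells 2 and 5 of the third pass. The factor $Z$ is independent of $(\varrho,r,w_0,w)$. Put

$$\chi_{2j-1}=\min(\lambda_j,j\eta r),\qquad\chi_{2j}=\max(\lambda_j,j\eta r).$$

Consider first the charges in the table. By Jensen's inequality and Lemma 4.1, the cells $l''$ and 'end' together cost at least $\sum_j(x-\lambda_j)^+$. Adding cell 5 gives $\sum_i(x-\chi_i)^+$. Cell 4 costs at least $\sum_i(\varrho Z-x-\theta_ir)^+$. So the total is at least

$$-\kappa\varrho+\sum_i(\varrho Z-\theta_ir-\chi_i)^+\ \ge\ -\kappa\varrho+\sum_i(\varrho Z-\theta_ir-\chi_i)\mathbf 1_{\{Z>z_i\}}.\tag{4.2}$$

Since $p_{2j-1}-p_{2j}=1/(4Q+1)$, the average of the right-hand side over $Z$ is

$$-\sum_ip_i(\theta_ir+\chi_i)=\frac1{8Q+2}\sum_j|\lambda_j-j\eta r|-\ell^*.$$

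With $\Delta=\sum_{l=0}^Dw_l-r$, we have

$$\lambda_j-j\eta r=\frac\eta{2K}\ell_j(w)+j\eta\Delta.$$

As $\ell_j=0$ for $j>Q$ and $\sum_{j>Q}j\ge\sum_{j\le Q}j$, it follows that

$$\sum_j|\lambda_j-j\eta r|\ge\frac\eta{2K}\sum_{j=1}^Q|\ell_j(w)|,$$

with equality when $\Delta=0$. This proves the first assertion.

Under the further hypotheses, $\Delta=0$ and $|\lambda_j-j\eta r|\le\eta|w|_1/2\le\eta r/2$. Hence $(\chi_i)$ is nondecreasing, as are $(\theta_ir)$ and each $(b_{jl}w_l)_j$. Take $\varrho=r$. Apply Lemma 4.1 to split $rZ$ between cell 4 and $x$. Apply it again to split $x$ among the cells $l''$ and the state on 'end'. With controls constant on each cell, the charges in the table then equal the left-hand side of (4.2).

Finally, $\theta_ir+\chi_i$ differs from $z_ir$ by at most $|w|_1$. So the two sides of (4.2) differ by at most

$$|w|_1\sum_i\mathbf 1_{\{|Z-z_i|\le1/R\}},$$

whose expectation is at most $16Q\,\mathbb E|w|_1/(R\sqrt h)$. The bound on $u$ follows from Lemma 4.1. □

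To finish the construction, multiply the running cost in all three passes of window $N$ by $\gamma_N=(N+1)^{-C_0}$. We choose the integer $C_0$ so large that the resulting function $G$ is $1$-Lipschitz in $(x,y,u)$ and $|G(t,0,0,0)|\le1$. For each $t$ it is convex and piecewise linear, so Assumption 2.1 holds.

In the notation of [24], this is the convex problem with zero terminal cost whose Lagrangian equals $G(t,X,X_\delta,\dot X)$ when $H_X=c_2(t)X$ and $\dot X=c_1(t)\dot X$, and is infinite otherwise. It satisfies Assumptions 2.1–2.3 of that paper.

### 4.2. The value function

**Theorem 4.1.** *The problem constructed above is $1$-tame. Its value function is convex and $1$-Lipschitz, and is given by*

$$V(x_0)=\sum_{N\ge1}\gamma_NF_N(\psi_N^{x_0}).\tag{4.3}$$

*The terms with $N>N_0$ have sum at most $3(1+\|x_0\|)/N_0$.*

*Proof.* Fix a control and a window. Let $\mathcal G_{s-1}$ be $\mathcal F(t)$ at the start of the $s$th noise cell of the first pass, and let $\mathcal G_d=\mathcal F(1)$. Then $\zeta$ is admissible in the sense of Section 3.3. By Proposition 4.1, the expected cost of the second and third passes is at least

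$$\gamma_N\mathbb E\big[K|w-\zeta|_1+\Theta(w)\big]\ge\gamma_N\mathbb E\Theta(\zeta).$$

So, by Proposition 3.2(i), the three passes together cost at least $\gamma_NF_N(\psi^{x_0}_N)\ge0$. The running cost is integrable, and summing over $N$ proves '$\ge$' in (4.3).

Conversely, fix $N_0,R\ge1$. In each window $N\le N_0$, write the vector $\zeta$ of Proposition 3.2(ii) in the first pass. In the second pass take $w=\zeta$, $r=R^2|\zeta|_1$ and $w_0=r-|\zeta|_1$. This is adapted, since $\zeta$ is known at time $1$. Control the third pass as in Proposition 4.1, and return to $0$ in every reset cell.

In the windows $N>N_0$, keep $X=u=0$. Their passes have total length at most $3/N_0$, and so cost at most $3(1+\|x_0\|)/N_0$. Together with the first part of the proof, this gives the tail estimate. Moreover,

$$J(x_0,u)\le\sum_{N\le N_0}\gamma_NF_N(\psi^{x_0}_N)+\frac{\mathrm{poly}(N_0)}R+\frac{3(1+\|x_0\|)}{N_0}.$$

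The control is square-integrable, so (4.3) follows.

This control also satisfies $\mathbb E\int|u|\,dt\le\|x_0\|+R^3\,\mathrm{poly}(N_0)$. Variation of constants in (4.1) gives $\mathbb E|X(t)|\le\|x_0\|+\mathbb E\int|u|\,dt$. Taking $N_0$ and $R$ polynomial in $1/\varepsilon$ proves $1$-tameness.

Convexity of $V$ follows from the joint convexity of $J$. The Lipschitz bound follows from (4.3), because $\gamma_Nh^{-2}\le1$ and the cells $S_{N,i}$ are disjoint subsets of $[0,1)$. □

We can now determine exactly which convex families $V$ represents.

**Theorem 4.2.** *The value function (4.3) represents a convex family if and only if that family is a PSPACE family. In particular, $V$ is universal. Computing $V(x_0)$ within $1/q$, given a rational piecewise linear $x_0\in\mathcal B$ and $q$ in unary, is possible in polynomial space and is PSPACE-hard.*

*Proof.* Given a PSPACE family, take $N$ and $v$ from Proposition 3.1. All cell endpoints in window $N$ are multiples of $h$. Let $\iota x$ be the piecewise linear path on the grid of mesh $h$ which equals $hv_i(x)$ at both endpoints of $S_{N,i}-1$, for $1\le i\le k$, and vanishes at the other nodes. No two of these cells are adjacent, so $\iota$ is well defined. It is affine, and $\iota x\in\mathcal B$.

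In window $N$ we have $\psi^{\iota x}_{N,i}=|\cdot-v_i(x)|$. In every other window $\psi_i=|\cdot|$, and the point mass at $0$ shows that the corresponding term of (4.3) vanishes. Hence

$$\Big|\frac{V(\iota x)}{q\gamma_N}-f_\alpha(x)\Big|\le\frac2q.$$

Replacing $q$ by $2q$ gives a representation, with $A_0=0$. The last family in Example 2.1 gives PSPACE-hardness.

To compute $V$ within $1/q$, only $O(q)$ terms of (4.3) are needed. Each $\phi_N$ can be computed in polynomial space by depth-first recursion. By Carathéodory's theorem, the measure $\nu$ in (3.1) may be taken to have at most $k+2$ atoms. Since $0\le\phi_N\le k$ and the $\psi_i$ are $1$-Lipschitz, it suffices to search over weights on a grid of mesh $1/\mathrm{poly}(q)$. This search takes polynomial space. Since $A$ is polynomially bounded in Definition 2.3, every family represented by $V$ is a PSPACE family. □

### 4.3. Finite-dimensional reformulations

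By a *semidefinite programme of size $r$* we mean a function

$$W(x_0)=\inf_y\{\mathfrak c(x_0,y):\ \mathfrak A(x_0,y)\succeq0,\ \mathfrak E(x_0,y)=0\}.$$

Here $y$ ranges over any finite-dimensional space, the three maps are affine, $\mathfrak A$ takes values in the symmetric $r\times r$ matrices, and $\mathfrak E$ imposes finitely many equations. The coefficients are arbitrary real numbers and need not be computable.

Linear programmes with $r$ inequalities are a special case. They include scenario-tree discretizations of our problem, cutting-plane models, and input convex ReLU networks [1], for which a similar use of extension complexity appears in [14]. The dual functional of [24] is affine in $x_0$, so restricting the dual problem leads instead to suprema. If the objective is affine in $x_0$ and in $y$ separately, and $y$ ranges over a fixed spectrahedron, conic duality puts such a supremum in the above form too.

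We need three known facts. The *psd rank* of a nonnegative matrix is the least $r$ such that its $(i,j)$ entry equals $\operatorname{tr}(P_iP'_j)$ for positive semidefinite $r\times r$ matrices $P_i$ and $P'_j$. A *pseudo-density of degree $d$* is a function $\mathsf D$ on $\{0,1\}^m$ with $\mathbb E\mathsf D=1$ and $\mathbb E[\mathsf DP^2]\ge0$ for every polynomial $P$ of degree at most $d/2$. Expectations here are under the uniform law.

(a) If a projection of a spectrahedron of size $r$ contains points $x_j$, and affine functions $s_i$ are nonnegative on it, then $(s_i(x_j))$ has psd rank at most $r+1$. See [9] and [10].

(b) Suppose that $\varphi:\{0,1\}^m\to[0,1]$ satisfies $\mathbb E[\mathsf D\varphi]<-\beta$, where $\mathsf D$ is a pseudo-density of degree $d$ and $\beta\in(0,1]$. For $k\ge2m$, consider the matrix $(\varphi(\mathbf b_I))$ indexed by the $m$-subsets $I$ of $\{1,\dots,k\}$ and by $\mathbf b\in\{0,1\}^k$. Its psd rank is at least

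$$\Big(\frac{c\beta k}{dm^2\|\mathsf D\|_\infty\log k}\Big)^{d/4}\Big(\frac\beta{\|\mathsf D\|_\infty}\Big)^{3/2}\sqrt{\mathbb E\varphi},$$

where $c>0$ is an absolute constant. See [17, Theorem 3.8].

(c) For odd $m\ge3$, there is a pseudo-density of degree $m$ with $\|\mathsf D\|_\infty\le m^{3/2}$ and $\mathbb E[\mathsf D\,(\sum_i\mathbf b_i-m/2)^2]=0$. See [11] and [17, Section 5].

**Theorem 4.3.** *Let $r(\varepsilon)$ be the least size of a semidefinite programme $W$ with $|W-V|\le\varepsilon$ on $\mathcal B$, where $V$ is given by (4.3). There are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$\exp(\varepsilon^{-c})\le r(\varepsilon)\le\exp(C/\varepsilon).$$

*Proof.* The set $\mathcal B$ has an $\varepsilon/2$-net with at most $\exp(C/\varepsilon)$ points. The maximum of supporting affine functions of $V$ at these points gives the upper bound.

For the lower bound, let $m$ be odd and $k=m^8$. For $x\in[0,1]^{k\times k}$ and $|I|=m$, put

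$$s_I(x)=\frac1{m^2}\Big(\sum_{i,j\in I}x_{ij}-m\sum_{i\in I}x_{ii}+\frac{m^2}4-\frac18\Big),\qquad f(x)=\max_I\Big(\frac1{8m^2}-s_I(x)\Big)^+.$$

For Boolean $\mathbf b$,

$$s_I(\mathbf b\mathbf b^\top)=\frac1{m^2}\Big(\Big(\sum_{i\in I}\mathbf b_i-\frac m2\Big)^2-\frac18\Big)\ge\frac1{8m^2},$$

so $f(\mathbf b\mathbf b^\top)=0$. By (b) and (c), with $\beta=1/(9m^2)$, the matrix $(s_I(\mathbf b\mathbf b^\top))$ has psd rank at least $2^m$ for large $m$.

The functions $f$, completed by zero in the other dimensions, form a PSPACE family. Apply Theorem 4.2 with $q=40m^2$, and suppose that $A\varepsilon\le1/q$. Then $|AW(\iota x)-f(x)|\le2/q$ on the cube. Let $\mathcal K$ be the set of $x$ in the cube for which some feasible $y$ satisfies $A\,\mathfrak c(\iota x,y)\le3/q$.

The set $\mathcal K$ contains every $\mathbf b\mathbf b^\top$. On $\mathcal K$ we have $f\le5/q=1/(8m^2)$, so every $s_I$ is nonnegative there. If $W$ has size $r$, then $\mathcal K$ is a projection of a spectrahedron of size $r+2k^2+1$. Thus (a) gives

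$$r\ge2^m-2k^2-2.$$

Since $qA\le\mathrm{poly}(m)$, we may take $m$ of the order of a fixed positive power of $1/\varepsilon$. □

## 5. Conjugate duality and the limits of universality

The weights $M^*_s$ in Lemma 3.1 have mean one, but can be exponentially large on rare events. We now show that this feature cannot be avoided. The reason is the one behind the optimality conditions in [24, Theorem 3.2]: a duality gap is the integral of nonnegative pointwise gaps, each involving only a fixed number of primal and dual coordinates.

We return to the general problem (2.1) under Assumption 2.1. Throughout this section $\mathbb U$ is either compact or the whole space, and $C$ depends only on the problem. Fix $u_\circ\in\mathbb U$ and put $\mathbb D=\mathbb R^n\times\mathbb R^n\times\mathbb U$. Let $\Xi=(X,X_\delta,u)$ on $[0,T]$. On $(T,T+1]$, set $\Xi=(X(T),0,u_\circ)$ and $G(t,x,y,u)=g(x)$. Then

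$$J=I_G(\Xi):=\mathbb E\int_0^{T+1}G(t,\Xi(t))\,dt.$$

For $R\ge1+|u_\circ|$, define the truncated conjugate and the pointwise gap by

$$G^*_R(t,\pi)=\max_{\xi\in\mathbb D,\,|\xi|\le R}\{\langle\pi,\xi\rangle-G(t,\xi)\},\qquad\Delta_R(t,\pi,\xi)=G(t,\xi)+G^*_R(t,\pi)-\langle\pi,\xi\rangle.$$

**Proposition 5.1.** *Let $\iota$ be an affine map from a cube to $\mathcal B$, and let $\mathfrak a\le V\circ\iota$ be affine. There is a measurable process $\Pi$, with $\mathbb E\int|\Pi|^2dt\le C$, having the following property. For each $R$ there is an affine function $\mathfrak r$, nonnegative on the cube, such that*

$$J(\iota x,u)-\mathfrak a(x)=\mathfrak r(x)+\mathbb E\int_0^{T+1}\Delta_R(t,\Pi(t),\Xi(t))\,dt\tag{5.1}$$

*for all $x$ in the cube and all admissible $u$. Moreover, $|\Delta_R(t,\Pi,\Xi)|\le C(R+|\Pi|+|\Xi|)$.*

*Proof.* The map $(x,u)\mapsto\Xi$ is continuous and affine into $L^2(d\mathbb P\otimes dt)$. On this space $I_G$ is finite, convex and continuous. The convex set of pairs $(\Xi,\mathfrak a(x))$ misses the strict epigraph of $I_G$. By separation, there are $\Pi_0\in L^2$ and $\beta\in\mathbb R$ such that

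$$\mathbb E\int\langle\Pi_0,\Xi'\rangle dt-\beta\le I_G(\Xi')\quad(\Xi'\in L^2),\qquad\mathbb E\int\langle\Pi_0,\Xi\rangle dt-\beta\ge\mathfrak a(x).\tag{5.2}$$

Since $G$ is Lipschitz, the first inequality forces $|\Pi_0|\le C$. By the Riesz theorem,

$$\mathbb E\int\langle\Pi_0,\Xi\rangle dt=\mathfrak l(x)+\mathbb E\int\langle\Upsilon,u\rangle dt,$$

where $\mathfrak l$ is affine, and $\Upsilon$ is progressively measurable, vanishes after $T$, and has $L^2$ norm at most $C$. If $\mathbb U$ is the whole space, the second inequality in (5.2) forces $\Upsilon=0$. In both cases, minimizing over $u$ gives

$$\mathfrak l(x)-\mathfrak a(x)\ge\beta-\mathbb E\int\min_{u\in\mathbb U}\langle\Upsilon,u\rangle\,dt.\tag{5.3}$$

Put $\Pi=\Pi_0-(0,0,\Upsilon)$. Apply the first inequality in (5.2) to a measurable maximizer in the definition of $G^*_R(t,\Pi)$. This shows that the right-hand side of (5.3) is at least $\mathbb E\int G^*_R(t,\Pi)\,dt$. Hence

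$$\mathfrak r=\mathfrak l-\mathfrak a-\mathbb E\int G^*_R(t,\Pi)\,dt$$

is nonnegative and satisfies (5.1). The last estimate holds because $\Pi_0$ is bounded, and either $\Upsilon=0$ or $\mathbb U$ is bounded. □

Let $m=4l-1$. For $e=0,1$, let $\mu_e$ be the uniform law on the pairs $(\mathbf a,\mathbf b)$ of vectors in $\{0,1\}^m$ which have $l$ ones each and satisfy $\langle\mathbf a,\mathbf b\rangle=e$. Razborov's lemma [19] states that there is $c\in(0,1/2]$ such that, for large $m$ and every product set $\mathcal R$,

$$\mu_1(\mathcal R)\ge c\,\mu_0(\mathcal R)-2^{-cm}.\tag{5.4}$$

**Theorem 5.1.** *Let Assumption 2.1 hold. Suppose either that $\mathbb U$ is compact, or that $\mathbb U$ is the whole space and the problem is $p$-tame for some $p>1$. Then $V$ is not universal.*

*Proof.* In both cases the problem is $p$-tame for some $p\in(1,2]$. On $[0,1]^{m\times m}$, define

$$s_{\mathbf a}(x)=\frac{\langle2\operatorname{diag}(\mathbf a)-\mathbf a\mathbf a^\top,x\rangle-1}m,\qquad f(x)=\max_{\mathbf a\in\{0,1\}^m}s_{\mathbf a}(x)^+.$$

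These functions $f$, completed by zero in the other dimensions, form a PSPACE family. We have $s_{\mathbf a}(\mathbf b\mathbf b^\top)=-(1-\langle\mathbf a,\mathbf b\rangle)^2/m$, and so $f(\mathbf b\mathbf b^\top)=0$. Suppose that $V$ represents this family, and take $q=m^2$.

For each $\mathbf a$, the affine function $\mathfrak a_{\mathbf a}=(s_{\mathbf a}+A_0-1/q)/A$ lies below $V\circ\iota$. Let $\Pi_{\mathbf a}$ and $\mathfrak r_{\mathbf a}$ be given by Proposition 5.1. For each $\mathbf b$, tameness provides a $1/(Aq)$-optimal control $u_{\mathbf b}$ for the path $\iota(\mathbf b\mathbf b^\top)$, with $\mathbb E\int|\Xi_{\mathbf b}|^pdt\le\mathrm{poly}(m)$. Put

$$S(\mathbf a,\mathbf b)=A\big\{J(\iota(\mathbf b\mathbf b^\top),u_{\mathbf b})-\mathfrak a_{\mathbf a}(\mathbf b\mathbf b^\top)\big\}.$$

Then $0\le S-(1-\langle\mathbf a,\mathbf b\rangle)^2/m\le3/q$, and therefore

$$\mu_0(S)\ge1/m,\qquad\mu_1(S)\le3/q.\tag{5.5}$$

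We now use (5.1). The part of the integral where $\max(|\Pi_{\mathbf a}|,|\Xi_{\mathbf b}|)>R$ is at most $R^{1-p}\,\mathrm{poly}(m)$ in absolute value. Since $p>1$, we can choose $R\le\mathrm{poly}(m)$ so that this part contributes at most $1/(2q)$ to $S$.

On $\{|\pi|\le R\}\times\{\xi\in\mathbb D:|\xi|\le R\}$, the function $\Delta_R(t,\cdot,\cdot)$ is nonnegative, bounded by $CR^2$ and $CR$-Lipschitz. The dimensions are fixed. So we can partition each factor into $\mathrm{poly}(m)$ pieces such that replacing $\Delta_R$ by its infimum on each product of pieces changes $S$ by at most $1/(2q)$. Thus $|S-S'|\le1/q$, where

$$S'(\mathbf a,\mathbf b)=A\,\mathfrak r_{\mathbf a}(\mathbf b\mathbf b^\top)+\mathbb E\int\sum_j\beta_j(t)\,\mathbf 1_{\mathcal R_j(\omega,t)}(\mathbf a,\mathbf b)\,dt.$$

The sum has $\mathrm{poly}(m)$ terms, and $0\le\beta_j\le\mathrm{poly}(m)$. Each $\mathcal R_j(\omega,t)$ is a product set, because $\Pi_{\mathbf a}$ does not depend on $\mathbf b$ and $\Xi_{\mathbf b}$ does not depend on $\mathbf a$. So (5.4) applies to every term of the sum.

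It remains to treat $\mathfrak r_{\mathbf a}$. Being affine and nonnegative on the cube, it is a nonnegative combination of $1$, $x_{ij}$ and $1-x_{ij}$. The marginal law of $\mathbf a$ is the same under $\mu_0$ and $\mu_1$. Condition on $\mathbf a$, and let $l\ge4$. The event $\mathbf b_i\mathbf b_j=0$ has $\mu_1$-probability at least $2/3$. The event $\mathbf b_i\mathbf b_j=1$ has $\mu_1$-probability at least $(l-2)/l$ times its $\mu_0$-probability. So the $\mu_1$-mean of $\mathfrak r_{\mathbf a}(\mathbf b\mathbf b^\top)$ is at least half its $\mu_0$-mean.

Altogether, $\mu_1(S')\ge c\,\mu_0(S')-2^{-cm}\,\mathrm{poly}(m)$. With (5.5) and $q=m^2$, this gives

$$\frac4{m^2}\ge c\Big(\frac1m-\frac1{m^2}\Big)-2^{-cm}\,\mathrm{poly}(m),$$

which is false for large $m$. □

Theorems 4.1, 4.2 and 5.1 together locate the threshold. Among problems with unconstrained control satisfying Assumption 2.1, a universal $p$-tame problem exists if and only if $p=1$, and in that case one state variable and one delay suffice. Theorem 5.1 does not provide small programmes for problems with bounded controls, and we leave open whether the lower bound of Theorem 4.3 can hold for such a problem.
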